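# The exact asymptotic optimum of the PSD method for elliptic difference equations in the natural ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order in the mesh size $h$, the optimum real parameters and the optimum rate of convergence of the preconditioned simultaneous displacement (PSD) method in the natural ordering. Equivalently, we find the least condition number that SSOR preconditioning attains. The result covers symmetric elliptic difference schemes for second order Dirichlet problems with smooth coefficients, in any dimension, on bounded Lipschitz domains satisfying a mild geometric condition. For constant coefficients we then decide a conjecture of Louka, Missirlis and Tzaferis, according to which PSD outperforms the extrapolated SOR method on non-cyclic stencils. For small $h$ this is true for plane nine-point stencils with nonnegative weights, for the central mixed derivative scheme, and for the cross stencils of orders four and six. It fails, by an arbitrarily large factor, for a family of compact nine-point stencils. For the five-point Laplacian on the square, optimum PSD is asymptotically between $1.299$ and $1.34$ times as fast as optimum SOR.

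*AMS classification:* 65F10, 65N22

*Keywords:* Iterative methods; PSD method; Symmetric SOR method; Optimum parameters; Non-cyclic matrices

## 1. Introduction

Consider a symmetric positive definite system scaled to unit diagonal,

$$Au=f,\qquad A=I-L-U,\qquad U=L^\top, \tag{1}$$

with $L$ strictly lower triangular. The preconditioned simultaneous displacement (PSD) method of Evans and Missirlis [6] has the iteration matrix

$$\mathscr D_{\tau,\omega}=I-\tau\mathscr B_\omega,\qquad \mathscr B_\omega=(I-\omega U)^{-1}(I-\omega L)^{-1}A . \tag{2}$$

The choice $\tau=\omega(2-\omega)$ gives the symmetric SOR (SSOR) method. Omitting the backward factor gives the extrapolated SOR (ESOR, or AOR) method [9,16],

$$\mathscr L_{\tau,\omega}=I-\tau(I-\omega L)^{-1}A, \tag{3}$$

which is SOR for $\tau=\omega$. All parameters are real. We write $S$ for the spectral radius, $R=-\log S$ for the rate of convergence, and $P(\mathscr B_\omega)$ for the ratio of the extreme eigenvalues of $\mathscr B_\omega$.

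Louka, Missirlis and Tzaferis [14] studied PSD for two-cyclic matrices in red–black form and found no gain over ESOR. They observed that the favourable results known for the natural ordering rest on parameters that are only near the optimum. They also conjectured that PSD does better for the non-cyclic matrices produced by high order discretizations, such as 9-point and 13-point stencils, or by mixed derivatives.

Deciding this requires the true optimum in the natural ordering, where the Jacobi spectrum does not determine that of $\mathscr B_\omega$. Habetler and Wachspress [8] characterized the best SSOR parameter through an unknown eigenvector, and Evans and Forrington [5] computed it iteratively. The estimates of Young [18] and Axelsson [2] give $P(\mathscr B_\omega)=O(h^{-1})$ for a good $\omega$. For the model problem, however, they only show that PSD has rate at least $(2\pi+o(1))h$, which is a tie with SOR. The Fourier analysis of Chan and Elman [3] replaces the boundary conditions by periodic ones.

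The use of a limiting eigenvalue problem goes back to Garabedian's formal analysis of SOR [7], and Parter [17] developed it for block methods. Krishna [13] related the asymptotic rate of SSOR to the least eigenvalue of an associated boundary value problem. His work is the closest precedent for Theorem 3.1 below. The optimum SOR parameter for the nine-point Laplacian on rectangles was obtained by separation of variables in [1,15]. We know of no earlier determination of the optimum PSD constant.

Under assumptions (A1)–(A3) below, we prove that for $\omega=2/(1+2ch)$

$$hP(\mathscr B_\omega)\longrightarrow F(c)=\sigma(c)\,\frac{1-e^{-2cT}}{2c}. \tag{4}$$

The function $\sigma$ is given by a variational problem on the domain, together with one constant of the stencil. The number $T$ is the longest time that a trajectory of a vector field defined by the sweep spends in the domain. The function $F$ has a unique minimum point $c_0$, and the optimum PSD rate over all real $\tau,\omega$ is $(2/F(c_0)+o(1))h$.

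Section 2 contains the assumptions and a reduction to a symmetric pencil. The limits of both extreme eigenvalues are found in Section 3, and the optimum parameters in Section 4. In Section 5 we compare PSD with ESOR for constant coefficients and decide the conjecture for second order equations. Section 6 closes with remarks.

## 2. The functional relationship

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. The unknowns are attached to $\Omega_h=\Omega\cap h\mathbb Z^d$ in the natural ordering, with $x_1$ running fastest. All values outside $\Omega_h$ are prescribed, so grid functions are extended by zero. We regard them as constant on the cubes $x+[0,h)^d$ and use the inner product and norm of $L^2(\mathbb R^d)$. A smooth function that occurs as a vector is restricted to $\Omega_h$. Put

$$E_ju(x)=u(x+hj),\qquad \Delta_j=E_j-I,\qquad |u|_1^2=\sum_{k=1}^d\|\Delta_{e_k}u\|^2 .$$

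Then $h\|u\|\le C|u|_1$ and $|u|_1\le C\|u\|$. Constants $C$ do not depend on $h$.

Let $J$ be a finite set of nonzero integer vectors whose last nonzero component is positive. Let $w_j$ $(j\in J)$ and $V$ be real smooth functions on $\mathbb R^d$, bounded together with their derivatives. Define

$$n(x,\theta)=\sum_jw_j(x)(1-e^{ij\cdot\theta}),\qquad a(x,\theta)=2\operatorname{Re}n(x,\theta),$$

$$Q=\sum_jw_j\,jj^\top,\qquad b=\sum_jw_j\,j,\qquad K=b\cdot\nabla+\tfrac12\operatorname{div}b,\qquad q[u]=\int_\Omega(\nabla u\cdot Q\nabla u+Vu^2).$$

We make three assumptions.

**(A1)** $(Uu)(x)=\sum_jw_j^h(x)u(x+hj)$, where uniformly in $x$

$$w_j^h(x)=w_j(x+\tfrac h2j)+O(h^2),\qquad 1-\sum_j\big(w_j^h(x)+w_j^h(x-hj)\big)=h^2V(x)+o(h^2).$$

**(A2)** For some $\kappa_0>0$ we have $a(x,\theta)\ge\kappa_0|\theta|^2$ on $\mathbb R^d\times[-\pi,\pi]^d$, and $\Lambda=\min_{u\in H_0^1(\Omega)}q[u]/\|u\|^2$ is positive.

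The usual self-adjoint schemes with smooth coefficients have the form (A1) after symmetric diagonal scaling, which leaves the spectra of the iteration matrices unchanged. The weights may have either sign, and (A1) implies $\sum_jw_j=\frac12$.

By (A2),

$$b_d(x)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{a(x,te_d)}{|1-e^{it}|^2}\,dt\ \ge\ \kappa_0 .$$

Hence the flow of $b$, started on a hyperplane $x_d=\text{const}$, gives global coordinates $(s,y)\in\mathbb R\times\mathbb R^{d-1}$ in which $b\cdot\nabla=\partial_s$. If $\mathcal J$ is their Jacobian, then $\partial_s\mathcal J=(\operatorname{div}b)\mathcal J$. So the unitary map $u\mapsto\tilde u=\mathcal J^{1/2}u$ transforms $K$ into $\partial_s$.

Let $T(X)$ be the supremum of the lengths of the time intervals during which a trajectory of $b$ stays in $X$.

**(A3)** $T(\Omega)=T(\bar\Omega)=:T$.

This holds, for example, if $b$ is constant and $\Omega$ is convex. It also holds if $\Omega$ is a coordinate box and all components of $b$ are positive. Assumptions (A1)–(A3) are in force from Section 3 on.

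Put $N=\frac12I-L$, so that $A=N+N^\top$. From (A1),

$$(Au,u)=\sum_j(w_j^h\Delta_ju,\Delta_ju)+h^2\big((V+o(1))u,u\big), \tag{5}$$

$$N^\top u=-\sum_jw_j^h\Delta_ju-\tfrac h2\big(\operatorname{div}b+O(h)\big)u\quad\text{on }\Omega_h. \tag{6}$$

In particular, for $\psi\in C_c^\infty(\Omega)$ we have uniformly

$$h^{-1}N\psi\to K\psi,\qquad h^{-1}N^\top\psi\to-K\psi,\qquad h^{-2}A\psi\to-\operatorname{div}(Q\nabla\psi)+V\psi .$$

**Lemma 2.1.** *Let $A$ be positive definite, $\omega\neq0$ and $\varepsilon=1/\omega-1/2$. The eigenvalues of $\mathscr B_\omega$ are the positive numbers $1/(\omega^2(\sigma+\varepsilon))$, where $\sigma$ runs through the eigenvalues of*

$$(NN^\top+\varepsilon^2I)u=\sigma Au. \tag{7}$$

*If $\underline\sigma(\varepsilon)$ and $\bar\sigma(\varepsilon)$ are the smallest and largest of these, then $\underline\sigma(\varepsilon)\ge|\varepsilon|$ and*

$$P(\mathscr B_\omega)=\frac{\bar\sigma(\varepsilon)+\varepsilon}{\underline\sigma(\varepsilon)+\varepsilon}. \tag{8}$$

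**Proof.** We have $I-\omega L=\omega(N+\varepsilon I)$. Thus the positive definite matrix $(I-\omega L)(I-\omega U)$ equals $\omega^2(NN^\top+\varepsilon^2I+\varepsilon A)$. The lower bound follows by expanding $\|N^\top u-|\varepsilon|u\|^2\ge0$. □

The numbers $\underline\sigma$ and $\bar\sigma$ are the extreme values of $(\|N^\top u\|^2+\varepsilon^2\|u\|^2)/(Au,u)$. Both are therefore nondecreasing functions of $\varepsilon^2$.

## 3. The extreme eigenvalues

### 3.1. The smallest eigenvalue of $\mathscr B_\omega$

For $c\ge0$ define

$$\gamma=\sup_{x\in\bar\Omega,\ 0\ne\theta\in[-\pi,\pi]^d}\frac{|n(x,\theta)|^2}{a(x,\theta)},\qquad \sigma(c)=\max\Big\{\gamma,\ \sup_{u\in H_0^1(\Omega)}\frac{\|Ku\|^2+c^2\|u\|^2}{q[u]}\Big\}. \tag{9}$$

Both are finite by (A2).

We use the following standard compactness property. If $\|u_h\|+h^{-1}|u_h|_1$ is bounded, then along a subsequence $u_h\to u$ in $L^2$ and $h^{-1}\Delta_ju_h\rightharpoonup j\cdot\nabla u$. The limit lies in $H^1(\mathbb R^d)$ and vanishes outside $\bar\Omega$, so $u\in H_0^1(\Omega)$.

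Let $\hat Nu$ be the right-hand side of (6), taken on the whole lattice. Then $\|N^\top u\|\le\|\hat Nu\|$.

**Lemma 3.1.** *Let $0\le t<1/\gamma$ and $G_h[u]=(Au,u)-t\|\hat Nu\|^2$.*

(i) *There is $\delta>0$ such that $G_h[u]\ge\delta|u|_1^2-Ch^2\|u\|^2$ for small $h$.*

(ii) *If $\|u_h\|=1$ and $G_h[u_h]\le mh^2$ along a sequence $h\to0$, then some $u\in H_0^1(\Omega)$ with $\|u\|=1$ satisfies $q[u]-t\|Ku\|^2\le m$.*

**Proof.** (i) This is a discrete Gårding inequality. By (5) and (6),

$$G_h[u]=\sum_{j,k}(m_{jk}\Delta_ju,\Delta_ku)+O(h\|u\||u|_1),\qquad m_{jk}=w_j\delta_{jk}-tw_jw_k .$$

With coefficients frozen at $x\in\bar\Omega$, the sum has the symbol $a-t|n|^2\ge(1-t\gamma)\kappa_0|\theta|^2$.

Take smooth $\psi_i$ with $\sum_i\psi_i^2=1$ near $\bar\Omega$, each supported in a small ball centred in $\bar\Omega$. Choose the balls so small that freezing the $m_{jk}$ loses at most half of this lower bound. Since $\psi_i\Delta_ju=\Delta_j(\psi_iu)+O(h)|E_ju|$, Parseval's identity applied to each $\psi_iu$ gives

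$$G_h[u]\ge2\delta|u|_1^2-Ch\|u\||u|_1 .$$

This implies (i).

(ii) We may take $u_h$ real. By (i), $|u_h|_1=O(h)$. Let $u$ be a limit as above, and put $G[u]=q[u]-t\|Ku\|^2$. For $\psi\in C_c^\infty(\Omega)$,

$$G_h[u_h]=G_h[u_h-\psi]+2G_h(u_h,\psi)-G_h[\psi].$$

Apply (i) to the first term, divide by $h^2$ and pass to the limit. This gives

$$m\ge-C\|u-\psi\|^2+2G(u,\psi)-G[\psi].$$

Now let $\psi\to u$ in $H_0^1(\Omega)$. □

The case $t=0$, together with smooth trial functions, shows that

$$h^{-2}\lambda_{\min}(A)\to\Lambda,\qquad C^{-1}|u|_1^2\le(Au,u)\le C|u|_1^2\quad\text{for small }h. \tag{10}$$

In particular $A$ is positive definite for small $h$.

**Theorem 3.1.** *For every $c\ge0$, $\bar\sigma(ch)\to\sigma(c)$ as $h\to0$.*

**Proof.** Let $\psi\in C_c^\infty(\Omega)$. The Rayleigh quotient of (7) at $\psi$ tends to $(\|K\psi\|^2+c^2\|\psi\|^2)/q[\psi]$. At $\psi e^{i\theta\cdot x/h}$, with $\theta\ne0$, it tends to $\int|n|^2\psi^2/\int a\psi^2$. Concentrating $\psi$ near a point in the second case, we obtain $\liminf\bar\sigma(ch)\ge\sigma(c)$.

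Conversely, let $1/t>\sigma(c)$ and suppose that $\bar\sigma(ch)\ge1/t$ along a sequence. Normalized eigenvectors then satisfy $G_h[u_h]\le tc^2h^2$. Lemma 3.1(ii) gives $u\ne0$ with $q[u]\le t(\|Ku\|^2+c^2\|u\|^2)$, which contradicts (9). □

### 3.2. The largest eigenvalue of $\mathscr B_\omega$

This end of the spectrum is governed by transport along $b$. The tool is a weighted energy identity.

**Lemma 3.2.** *Let $g$ be real and smooth, and let $\rho=g^2$. For real grid functions $u$,*

$$2(N^\top u,\rho u)=(A(gu),gu)+h\big((b\cdot\nabla\rho)u,u\big)+O(h\|u\||u|_1). \tag{11}$$

**Proof.** Since $(Av,v)=2(N^\top v,v)$,

$$2(N^\top u,\rho u)-(A(gu),gu)=2\sum_jh^d\sum_xw_j^h(x)\,g(x)\big(g(x+hj)-g(x)\big)u(x)u(x+hj).$$

Here $2g(x)(g(x+hj)-g(x))=hj\cdot\nabla\rho+O(h^2)$. Replacing $w_j^h$ by $w_j$, and $u(x+hj)$ by $u(x)$, changes the sum by $O(h\|u\||u|_1)$. □

Expressions such as $c\coth cT$ are understood by continuity at $c=0$.

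**Theorem 3.2.** *For every $c\ge0$, $h^{-1}\underline\sigma(ch)\to c\coth cT$ as $h\to0$.*

**Proof.** *Lower bound.* Fix $T_2>T_1>T$. We first construct a smooth $\varphi$ with

$$b\cdot\nabla\varphi=1,\qquad 0\le\varphi\le T_1\qquad\text{on }\bar\Omega .$$

For each $y$, the set of $s$ with $(s,y)\in\bar\Omega$ is compact, and its components have length at most $T$. It is therefore covered by finitely many open intervals of length less than $T_1$ with disjoint closures. By compactness, the same intervals serve for nearby $y$. Take a smooth function of $s$ that equals, on each interval, the distance from its left endpoint. Patching these functions with a partition of unity in $y$ gives $\varphi$.

Near $\bar\Omega$ put $r=c\coth(c(T_2-\varphi))$. On $\bar\Omega$ it satisfies $b\cdot\nabla r=r^2-c^2$ and $r\ge c\coth cT_2$. Let $0<\vartheta<1$, $\rho=\vartheta r$ and $0<m<\vartheta c\coth cT_2$. Then, for some $\eta>0$,

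$$b\cdot\nabla\rho-\rho^2+c^2=\vartheta(1-\vartheta)r^2+(1-\vartheta)c^2\ge\eta\quad\text{on }\bar\Omega .$$

Apply (11) with $g=(\rho-m)^{1/2}$ near $\bar\Omega$, and discard the nonnegative term $(A(gu),gu)$. This gives

$$2(N^\top u,\rho u)\ge m(Au,u)+h\big((b\cdot\nabla\rho)u,u\big)-Ch\|u\||u|_1 .$$

Also $\|N^\top u\|^2\ge2h(N^\top u,\rho u)-h^2\|\rho u\|^2$. Hence, by (10),

$$\|N^\top u\|^2+c^2h^2\|u\|^2\ge hm(Au,u)+\eta h^2\|u\|^2-Ch^2\|u\||u|_1\ge(hm-C'h^2)(Au,u).$$

Thus $\liminf h^{-1}\underline\sigma(ch)\ge m$, and $m$ can be taken arbitrarily close to $c\coth cT$.

*Upper bound.* Now fix $0<T_1<T$. After a shift of $s$, the domain contains a tube

$$Z=\{-\eta<s<T_1+\eta,\ |y-y_0|<\eta\}.$$

Define $f\in C_c^\infty(Z)$ by $\tilde f=f_0(s)f_1(y)$, where $f_0\in C_c^\infty(0,T_1)$ and $\|f_1\|=1$. For small $h$, let $u_h$ solve the triangular system

$$(N^\top-chI)u_h=hf .$$

Then

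$$(Au_h,u_h)=2h(f,u_h)+2ch\|u_h\|^2,\qquad \underline\sigma(ch)-ch\le\frac{h^2\|f\|^2}{(Au_h,u_h)}. \tag{12}$$

The second relation follows by expanding $\|(N^\top-chI)u_h\|^2$. The first, with (10), gives $|u_h|_1^2\le Ch(1+\|u_h\|^2)$.

Let $\zeta\ge0$ be smooth and nondecreasing, and put $\rho=\zeta(s)^2e^{(2c+1)s}$. Then $b\cdot\nabla\rho\ge(2c+1)\rho$, so (11) yields

$$(\rho u_h,u_h)\le2(f,\rho u_h)+Ch^{1/2}\|u_h\|(1+\|u_h\|). \tag{13}$$

Taking $\zeta=1$ shows that $\|u_h\|$ is bounded. Let $u$ be any weak limit. Next take $\zeta$ zero for $s\le T_1$ and positive for $s>T_1$. Then $\rho f=0$, and (13) shows that $u=0$ for $s>T_1$.

Testing the system with $C_c^\infty(\Omega)$ gives $-Ku-cu=f$ in $\Omega$. Consequently, in $Z$,

$$\tilde u=v(s)f_1(y),\qquad v(s)=\int_s^{T_1}e^{c(s'-s)}f_0(s')\,ds' .$$

We have $f_0=-v'-cv$. By (12) and weak lower semicontinuity of the norm,

$$\liminf h^{-1}(Au_h,u_h)\ge\int_0^{T_1}(2f_0v+2cv^2)\,ds=v(0)^2 .$$

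So, if $v(0)\neq0$, then $\limsup h^{-1}\underline\sigma(ch)\le c+\|f_0\|^2/v(0)^2$. As $f_0\to e^{cs}$ in $L^2(0,T_1)$, this bound tends to

$$c+\frac{2c}{e^{2cT_1}-1}=c\coth cT_1 .$$

Finally let $T_1\to T$. □

The functions of $c$ in Theorems 3.1 and 3.2 are monotone, and their limits are continuous. The convergence is therefore uniform on bounded intervals of $c$.

## 4. Optimum parameters

Put

$$H(c)=c+c\coth cT=\frac{2c}{1-e^{-2cT}},\qquad F(c)=\frac{\sigma(c)}{H(c)} .$$

**Theorem 4.1.** *Under* (A1)–(A3), *the limit* (4) *holds uniformly on bounded intervals of $c\ge0$. The function $F$ has a unique minimum point $c_0$, and $c_0>0$. Any real parameters $\tau_0,\omega_0$ that minimize $S(\mathscr D_{\tau,\omega})$ satisfy*

$$\omega_0=\frac2{1+2c_0h+o(h)},\qquad \tau_0=\Big(\frac{16c_0}{1-e^{-2c_0T}}+o(1)\Big)h, \tag{14}$$

*and*

$$\min_\omega P(\mathscr B_\omega)=\frac{F(c_0)+o(1)}h,\qquad R(\mathscr D_{\tau_0,\omega_0})=\Big(\frac2{F(c_0)}+o(1)\Big)h. \tag{15}$$

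**Proof.** The limit (4) follows from (8) and Theorems 3.1 and 3.2.

By (9), $c^2/\Lambda\le\sigma(c)\le\sigma(0)+c^2/\Lambda$. Also $c+1/T\le H(c)\le2c+1/T$. Hence $F(c)\to\infty$ as $c\to\infty$, and $F(c)<F(0)$ for small $c>0$. So $F$ attains its minimum $F_0$, and not at $0$.

As a function of $z=c^2$, $\sigma$ is convex, being a supremum of affine functions. On the other hand,

$$H=\sqrt z+\frac1T+\sum_{k\ge1}\frac{2Tz}{T^2z+\pi^2k^2}$$

is strictly concave. The nonnegative function $\sigma-F_0H$ is thus strictly convex in $z$ and has only one zero. This proves uniqueness.

For fixed $\omega$, the best $\tau$ is $2/(\lambda_{\min}(\mathscr B_\omega)+\lambda_{\max}(\mathscr B_\omega))$, and it gives $S=(P-1)/(P+1)$ [18]. It remains to minimize $P$ over all real $\omega$. The value $\omega=0$ is excluded because $P(A)\ge C^{-1}h^{-2}$. By (8), replacing a negative $\varepsilon$ by $|\varepsilon|$ strictly decreases $P$, unless $P=1$. The estimates for $\varepsilon\ge0$ rule out $P=1$ for small $h$, so only $\varepsilon\ge0$ need be considered.

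Fix $c_1>0$ and let $\varepsilon\ge c_1h$. The Rayleigh quotient gives

$$\bar\sigma(\varepsilon)\ge\frac{\varepsilon^2}{\lambda_{\min}(A)},\qquad \underline\sigma(\varepsilon)+\varepsilon\le\Big(\frac\varepsilon{c_1h}\Big)^2\big(\underline\sigma(c_1h)+c_1h\big).$$

Uniformly for such $\varepsilon$, we get

$$hP(\mathscr B_\omega)\ge\frac{c_1^2}{\Lambda H(c_1)}-o(1).$$

This exceeds $F_0$ when $c_1$ is large. Therefore the optimum $\varepsilon/h$ stays bounded, and by uniform convergence it tends to $c_0$. This proves (15) and the formula for $\omega_0$.

Finally, Lemma 2.1 gives $\lambda_{\max}(\mathscr B_{\omega_0})\sim1/(4hH(c_0))$, while $\lambda_{\min}(\mathscr B_{\omega_0})$ is bounded. The formula for $\tau_0$ follows. □

**Corollary 4.1.** *Under the same assumptions, the optimum rate of the SSOR method is*

$$\Big(\max_{c>0}\frac{2c}{\sigma(c)}+o(1)\Big)h .$$

*The limiting ratio of the optimum PSD rate to it is strictly greater than two.*

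**Proof.** By Lemma 2.1, the SSOR eigenvalues are $(\sigma-\varepsilon)/(\sigma+\varepsilon)$. Convergence requires $\varepsilon>0$, and then $S=(\bar\sigma-\varepsilon)/(\bar\sigma+\varepsilon)$. For $\varepsilon\ge c_1h$ we have $\varepsilon/\bar\sigma\le(\Lambda+o(1))h/c_1$. For bounded $\varepsilon/h$, Theorem 3.1 applies. The last assertion follows from $H(c)>2c$. □

## 5. Comparisons

Throughout this section the weights $w_j^h=w_j$ are constant. Thus $V=0$ and $K=b\cdot\nabla$. Put

$$\ell=Q^{-1}b,\qquad \beta^2=b\cdot\ell .$$

Then $(b\cdot\xi)^2\le\beta^2\,\xi\cdot Q\xi$ for all $\xi$. Letting $\theta\to0$ along $\ell$ in (9) shows that $\beta^2\le\gamma$.

### 5.1. The ESOR method

The comparison needs the optimum ESOR rate. Its constant is the one that Garabedian [7] derived formally for SOR. SOR itself need not attain it [1], so we include a proof for ESOR.

For real $\alpha,\delta$, let $Z_h(\alpha,\delta)=A^{-1}(h^2\alpha I+h\delta N)$. Let $\Lambda=\Lambda_1\le\Lambda_2\le\cdots$ be the Dirichlet eigenvalues of $-\operatorname{div}Q\nabla$ in $\Omega$.

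**Lemma 5.1.** *Let $(\alpha_h,\delta_h)\to(\alpha,\delta)$. The eigenvalues of $Z_h(\alpha_h,\delta_h)$ are bounded, and each of their nonzero limit points satisfies*

$$\Lambda_kz^2-\alpha z+\tfrac14\delta^2\beta^2=0\quad\text{for some }k. \tag{16}$$

*Conversely, every nonzero root of* (16) *is a limit of eigenvalues.*

**Proof.** Extend $Z_h$ to $L^2(\mathbb R^d)$ by composing it with the orthogonal projection onto grid functions. Define $Zf=u\in H_0^1(\Omega)$ by

$$q(u,\psi)=\int f(\alpha\psi-\delta b\cdot\nabla\psi)\qquad(\psi\in H_0^1(\Omega)).$$

The operator $Z$ is compact.

Suppose that $f_h\rightharpoonup f$, and put $u_h=Z_hf_h$. By (6) and (10), $|u_h|_1\le Ch\|f_h\|$. Compactness, and testing with $C_c^\infty(\Omega)$, give $u_h\to Zf$ strongly. Since $Z$ is compact, it follows that $\|Z_h-Z\|\to0$. The nonzero eigenvalues therefore converge in the stated sense [12, Ch. IV, §3].

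The eigenvalue equation of $Z$ is $-z\operatorname{div}Q\nabla u=\alpha u+\delta b\cdot\nabla u$. The substitution $u=e^{-\delta\ell\cdot x/(2z)}v$ turns it into

$$-\operatorname{div}Q\nabla v=\Big(\frac\alpha z-\frac{\delta^2\beta^2}{4z^2}\Big)v,$$

which is (16). □

**Lemma 5.2.** *For constant weights, $\sup_{\tau,\omega}R(\mathscr L_{\tau,\omega})=(2\sqrt\Lambda/\beta+o(1))h$.*

**Proof.** *Upper bound.* Take $h\to0$ and parameters with $S(\mathscr L_{\tau,\omega})<1$.

Each eigenvalue of $A$ is an average of $a(\theta)$ against the squared modulus of the Fourier transform of its eigenvector. These squared moduli have constant sum. By Jensen's inequality, the geometric mean of the eigenvalues of $A$ is at least

$$g_0=\exp\Big((2\pi)^{-d}\int\log a\Big)>0 .$$

The eigenvalues of $\tau(I-\omega L)^{-1}A$ have modulus less than 2, and $\det(I-\omega L)=1$. Hence $|\tau|\le2/g_0$.

Suppose that $\omega\to2$, and put $t=\tau/\omega$. Let $\lambda_i$ be the eigenvalues of $\omega(I-\omega L)^{-1}A$. The geometric mean of the $|\lambda_i|$ is at least $|\omega|g_0$. That of the $|1-\lambda_i|$ is $|1-\omega|$, by Kahan's determinant identity [11]. Moreover,

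$$|1-t\lambda|^2-1=t\big(|1-\lambda|^2-1+(t-1)|\lambda|^2\big), \tag{17}$$

and this is negative for every $\lambda_i$.

- If $t<0$, then $|1-\lambda_i|^2>1+|\lambda_i|^2$. Taking geometric means gives $(1-\omega)^2>1+\omega^2g_0^2$, which is impossible for $\omega$ near 2.
- If $t>1$, averaging and the arithmetic–geometric mean inequality give $(1-\omega)^2+(t-1)\omega^2g_0^2<1$.

Thus $\omega\to2$ implies $0<t\le1+o(1)$.

In general, write $(1-\omega/2,\,h\omega)=r_h(\alpha_h,\delta_h)$ with $r_h>0$ and $\alpha_h^2+\delta_h^2=1$. Pass to a subsequence along which $(\alpha_h,\delta_h)\to(\alpha,\delta)$. Since $A^{-1}(I-\omega L)=r_hh^{-2}Z_h$, every nonzero eigenvalue $z_h$ of $Z_h$ gives

$$1-S(\mathscr L_{\tau,\omega})\le\frac{|\tau|h^2}{r_h|z_h|}.$$

If $\delta=0$, then $r_h/h\to\infty$, and we can choose $z_h\to\alpha/\Lambda$. The right-hand side is then $o(h)$.

If $\delta\ne0$, then $\omega\to2$ and $r_h=h|\omega|/|\delta_h|$. One root of (16) with $k=1$ has modulus at least $|\delta|\beta/(2\sqrt\Lambda)$. The right-hand side is then at most $(2\sqrt\Lambda/\beta+o(1))h$.

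*Lower bound.* Put $c=\beta\sqrt\Lambda$, $\varepsilon=ch$ and $\tau=t\omega$, with $0<t<1$ fixed. The eigenvalues of $\mathscr L_{\tau,\omega}$ are $1-t\lambda$, where $Au=\lambda(N+\varepsilon I)u$. Taking the inner product with $u$ shows that $\operatorname{Re}(1/\lambda)>\frac12$.

Define $\mu=\xi+i\eta$ by $h\mu=\lambda/(1-\lambda/2)$. Then $\xi>0$ and

$$Au=h\mu\big(\tfrac12(U-L)+chI\big)u, \tag{18}$$

$$1-|1-t\lambda|^2=2th\,\xi\,|1-\lambda/2|^2+t(1-t)|\lambda|^2. \tag{19}$$

Suppose that (19) is at most $2trh$ along a sequence of eigenvalues, where $r<2c/\beta^2$. Then $\lambda\to0$, $h\mu\to0$ and $\xi\le r+o(1)$. We obtain a contradiction by showing that $\xi\to2c/\beta^2$ along a subsequence.

If $\mu$ is bounded, apply Lemma 5.1 to the eigenvalue $h/\lambda$ of $Z_h(c,1)$. Every limit of $\mu$ solves $\beta^2\mu^2/4-c\mu+\Lambda_k=0$. Since $c^2\le\beta^2\Lambda_k$, its real part is $2c/\beta^2$.

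Otherwise we may assume $|\eta|\to\infty$. Put $v=e^{\xi\ell\cdot x/2}u$, normalized by $\|v\|=1$. By (18) and (10),

$$|v|_1\le C|u|_1\le Ch|\mu| .$$

Write $(E_jv,v)=C_j+iD_j$ and $\kappa_j=h\xi\,\ell\cdot j/2$. Take the inner product of (18) with $e^{\xi\ell\cdot x}u$. The imaginary part is

$$2\sum_jw_jD_j\sinh\kappa_j=h\xi\sum_jw_jD_j\cosh\kappa_j+h\eta\Big(ch-\sum_jw_jC_j\sinh\kappa_j\Big).$$

Now $C_j=1+O(|v|_1^2)$ and $\sum_jw_j\,\ell\cdot j=\beta^2$. Also, since $Q\ell=b$,

$$\sum_jw_j(\ell\cdot j-1)\sin(j\cdot\theta)=O(|\theta|^3).$$

By Parseval's identity, $\sum_jw_j(\ell\cdot j-1)D_j=O(|v|_1^2)$. Expanding the hyperbolic functions and dividing by $h^2\eta$, we find

$$c-\tfrac12\xi\beta^2=O\Big(h^2|\mu|^2+\frac{h|\mu|^2}{|\eta|}\Big)=o(1).$$

This is the required contradiction.

Hence $\liminf R/h\ge2tc/\beta^2=2t\sqrt\Lambda/\beta$ for every $t<1$. □

### 5.2. The conjecture

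By Theorem 4.1 and Lemma 5.2, the ratio of the optimum PSD rate to the optimum ESOR rate tends to

$$\Theta=\frac{\beta}{\sqrt\Lambda\,F(c_0)}. \tag{20}$$

Outside one interval, the number $\gamma/\beta^2$ decides which method wins. It depends on the stencil alone.

**Theorem 5.1.** *Let the weights be constant and let* (A1)–(A3) *hold.*

(i) *If $\gamma\le2\beta^2$, then $\Theta>1$.*

(ii) *With $r=\beta/\sqrt\gamma$, we have $\Theta\le2r+r^2/\pi$. In particular, $\Theta<1$ if $\gamma\ge5\beta^2$.*

**Proof.** (i) For $0<t\le\beta^2/\gamma$, put

$$m(t)=\inf_{u\in H_0^1(\Omega)}\frac{q[u]-t\beta^{-2}\|b\cdot\nabla u\|^2}{\|u\|^2}\ \ge\ (1-t)\Lambda .$$

For $c^2=\beta^2m(t)/t$, formula (9) gives $\sigma(c)\le\beta^2/t$. Since $H(c)>2c$,

$$\Theta>2\sqrt{t\,m(t)/\Lambda}. \tag{21}$$

If $\gamma\le2\beta^2$, we may take $t=\frac12$, and (i) follows.

(ii) We have $\sigma(c)\ge\max(\gamma,c^2/\Lambda)$ and $H(c)\le2c+1/T$. Hence

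$$\frac1{F(c)}\le2\sqrt{\Lambda/\gamma}+\frac1{T\gamma}.$$

The one-dimensional Poincaré inequality along lines parallel to $b$ gives

$$\beta^2q[u]\ge\|b\cdot\nabla u\|^2\ge\pi^2T^{-2}\|u\|^2 .$$

So $1/T\le\beta\sqrt\Lambda/\pi$. Substitution in (20) proves (ii). □

In the plane, $w_{pk}$ denotes the weight of $j=(p,k)$. A compact nine-point stencil has the four weights $w_{10},w_{01},w_{11},w_{-1,1}$. The ratio $\gamma/\beta^2$ is unchanged when all weights are multiplied by a positive number, so we drop the normalization where convenient.

**Theorem 5.2.** *Let the weights be constant and let* (A1)–(A3) *hold. For all small $h$, optimum PSD is strictly faster than every ESOR method, with $\Theta>1$, for each of the following:*

(a) *every compact nine-point stencil in the plane with nonnegative weights;*

(b) *the central difference scheme for $\alpha_1u_{xx}+2mu_{xy}+\alpha_2u_{yy}$, where $\alpha_1,\alpha_2>0$ and $m^2<\alpha_1\alpha_2$;*

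(c) *the central cross stencils of orders 2, 4 and 6 for $\sum_k\alpha_k\partial_k^2$, where $\alpha_k>0$, in any dimension. These include the 9-point and 13-point crosses in the plane and the 13-point cross in space.*

*In contrast, consider the non-cyclic stencil with weights proportional to*

$$w_{10}=\tfrac12,\qquad w_{11}=w_{-1,1}=\tfrac14,\qquad w_{01}=\kappa-\tfrac12, \tag{22}$$

*which approximates $u_{xx}+\kappa u_{yy}$. It has $\Theta<1$ for $0<\kappa\le1/25$, and $\Theta\to0$ as $\kappa\to0$.*

**Proof.** Put $z_k=e^{i\theta_k}$, $s_k=2\sin(\theta_k/2)$ and $c_k=\cos(\theta_k/2)$. In cases (a)–(c) we verify that $\gamma\le2\beta^2$.

(a) The Cauchy–Schwarz inequality gives $|n|^2\le(\sum_jw_j)a=a/2$, so $\gamma\le\frac12$. Furthermore,

$$\beta^2=\max_\xi\,(2b\cdot\xi-\xi\cdot Q\xi)=\tfrac12-\min_\xi\sum_jw_j(1-j\cdot\xi)^2 .$$

For $\xi=(0,1)$ the last sum is $w_{10}$. For $\xi=(1,1)$ it is $w_{11}+w_{-1,1}$. One of these is at most $\frac14$, so $\beta^2\ge\frac14$.

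(b) The weights are $w_{10}=\alpha_1$, $w_{01}=\alpha_2$ and $w_{\pm1,1}=\pm m/2$. With $D=\alpha_1\alpha_2-m^2$, we find

$$b=(\alpha_1+m,\alpha_2),\qquad \beta^2=\alpha_2(1+\alpha_1^2/D).$$

Put $X=\alpha_2s_2+mc_1c_2s_1$ and $Y=mc_1s_2/2$. Direct calculation gives

$$ie^{-i\theta_2/2}n=X+s_1\big(\alpha_1e^{i(\theta_1-\theta_2)/2}+iY\big),$$

$$\alpha_2a=X^2+(\alpha_1\alpha_2-m^2c_1^2c_2^2)s_1^2\ \ge\ X^2+Ds_1^2+Y^2s_1^2 .$$

By the Cauchy–Schwarz inequality,

$$|n|^2\le\big(|X|+\alpha_1|s_1|+|Ys_1|\big)^2\le(2+\alpha_1^2/D)\,\alpha_2a\le2\beta^2a .$$

(c) In one dimension, $n=(1-z)p(z)$ and $b=p(1)$, with the data of Table 1.

**Table 1.** The one-dimensional central stencils.

| Order | Weights | $p(z)$ | $a/s^2$ |
|---|---|---|---|
| 2 | $1$ | $1$ | $1$ |
| 4 | $16,\,-1$ | $15-z$ | $12+s^2$ |
| 6 | $270,\,-27,\,2$ | $245-25z+2z^2$ | $180+15s^2+2s^4$ |

In each case $a\ge Qs^2$. Hence

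$$\frac\gamma{\beta^2}\le\frac{\max_{|z|=1}|p(z)|^2}{p(1)^2}\le\Big(\frac{272}{222}\Big)^2<2 .$$

In dimension $d$ the symbol is $\sum_k\alpha_kn(\theta_k)$. This multiplies $\beta^2$ by $\sum_k\alpha_k$. By the Cauchy–Schwarz inequality, it multiplies $\gamma$ by at most the same factor.

For (22) we have $a=s_1^2c_2^2+\kappa s_2^2$, so (A2) holds. The graph of the matrix contains triangles, so the matrix is non-cyclic. Further,

$$Q=\operatorname{diag}(1,\kappa),\qquad b=(\tfrac12,\kappa),\qquad \beta^2=\tfrac14+\kappa .$$

At $\theta=(\pi/2,\pi)$ we have $a=4\kappa$ and $|\operatorname{Im}n|=\frac12$. Therefore $\gamma\ge1/(16\kappa)$ and

$$\beta^2/\gamma\le4\kappa(1+4\kappa).$$

This is less than $\frac15$ for $\kappa\le1/25$, and it tends to zero with $\kappa$. Theorem 5.1(ii) completes the proof. □

### 5.3. The unit square

**Corollary 5.1.** *On the unit square, the five-point Laplacian has $3\sqrt3/4<\Theta<1.34$. The nine-point Laplacian, with weights $w_{10}=w_{01}=\frac15$ and $w_{\pm1,1}=\frac1{20}$, has $\Theta>\sqrt{26/17}$.*

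**Proof.** For the five-point scheme,

$$Q=\tfrac14I,\qquad b=(\tfrac14,\tfrac14),\qquad \beta^2=\gamma=\tfrac12,\qquad \Lambda=\pi^2/2,\qquad T=4 .$$

Stretching the square by the factor 2 along $b$ shows that $4m(\frac34)$ is the first Dirichlet eigenvalue of a rhombus with diagonals $\sqrt2$ and $2\sqrt2$. By Hooker and Protter [10], a rhombus with diagonals $d_1,d_2$ has first eigenvalue at least $\pi^2(1/d_1+1/d_2)^2$. Thus $m(\frac34)\ge9\Lambda/16$, and (21) gives the lower bound.

For the upper bound, take $u=2\sin\pi x\sin\pi y-\frac13\sin2\pi x\sin2\pi y$ in (9). Then

$$\|u\|^2=\frac{37}{36},\qquad q[u]=\frac{5\pi^2}9,\qquad \|b\cdot\nabla u\|^2=\frac{5\pi^2}{36}+\frac8{27}.$$

So $\sigma(c)\ge(c^2+k^2)/5.335$ with $k=1.2735$. For $c\le0.7$ we have $H(c)\le2c+\frac14\le(c^2+k^2)/k$. For $c\ge0.7$ we have $H(c)\le1.004\cdot2c\le1.004(c^2+k^2)/k$. Hence

$$\Theta\le\frac{1.004\cdot5.335}{\pi k}<1.34 .$$

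For the nine-point scheme,

$$Q=\tfrac3{10}I,\qquad b=(\tfrac15,\tfrac3{10}),\qquad \beta^2=\tfrac{13}{30},\qquad \gamma\le\tfrac12,\qquad \Lambda=\tfrac35\pi^2 .$$

Let $\partial_\perp$ be the derivative perpendicular to $b$. The form in the definition of $m(t)$ equals $(1-t)q[u]+\frac3{10}t\|\partial_\perp u\|^2$. Chords perpendicular to $b$ have length at most $\sqrt{13}/3$, so

$$m(t)\ge\Big(1-\frac{17t}{26}\Big)\Lambda .$$

The value $t=13/17$ is admissible in (21) and gives the assertion. □

Table 2 collects the resulting constants. Its SOR entries are taken from [18] and [1,15].

**Table 2.** Limits of $R/(\pi h)$ for optimum parameters on the unit square.

| Laplacian | SOR | ESOR | PSD |
|---|---|---|---|
| Five-point | $2$ | $2$ | between $2.598$ and $2.68$ |
| Nine-point | $\approx1.79$ | $2\sqrt{18/13}\approx2.353$ | greater than $2.91$ |

## 6. Remarks and conclusions

For the schemes satisfying (A1)–(A3), Theorem 4.1 replaces the traditional good parameters of the PSD method by the asymptotically optimum ones. The two ends of the spectrum have different origins. The smallest eigenvalue of $\mathscr B_\omega$ comes from the elliptic problem (9). The largest comes from transport across the domain, and it equals the classical bound $1/(\omega(2-\omega))$ multiplied by $1-e^{-2cT}+o(1)$.

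The comparison per iteration is also a fair comparison of work. Using the identity

$$\omega A=(I-\omega L)+(I-\omega U)-(2-\omega)I$$

as in Eisenstat [4], a PSD step can be arranged to use each off-diagonal entry once, as an ESOR step does.

The prediction of [14] is confirmed for the standard constant coefficient stencils of Theorem 5.2, but absence of cyclicity is not the reason. The five-point matrix is two-cyclic. In the red–black ordering its optimum PSD rate is $O(h^2)$ by [14, Theorem 4.1], whereas in the natural ordering PSD beats SOR by about 30%. Conversely, the stencils (22) are non-cyclic and favour ESOR.

Three limitations should be noted. For $2\beta^2<\gamma<5\beta^2$, the winner has to be read from (20). The comparison with ESOR is proved only for constant coefficients. Equations of order four, and in particular the thirteen-point biharmonic scheme, are not covered.
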